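# Sojourn times and the failure of Kolmogorov's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite continuous-time Markov chain that satisfies Kolmogorov's cycle condition stays in any set of states for a time whose law is a mixture of exponentials. We ask how far from that condition a chain must be in order to produce other laws. When the mean and the variance are prescribed, we find the exact minimum of the largest Kolmogorov ratio and of the entropy production, for each number of states. This gives a formula for the curve that Skinner and Dunkel computed numerically. For the whole law, we show that the $B^2_{1,1}$ Besov norm of the density of the logarithm of the sojourn time is at most an absolute constant times one plus the entropy production per sojourn. A matching converse holds once the law is diluted with a mixture of exponentials.

## 1 Introduction

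Let $Q=[Q_{v\to w}]$ be an irreducible Markov generator on a finite set $V$. We assume throughout that $Q$ is q-reversible: $Q_{v\to w}$ and $Q_{w\to v}$ vanish together, so the support of $Q$ is an undirected graph. For a cycle $\omega$ without repeated vertices, $Q^\omega$ is the product of the rates along $\omega$, and $\bar\omega$ is the reversed cycle. By Kolmogorov's theorem, the chain is reversible exactly when all the binomials $Q^\omega-Q^{\bar\omega}$ vanish. Pistone and Rogantin (2010) proved that these binomials are the Graver basis of a toric ideal.

Suppose that we observe only whether the chain is in a set $A$, with $\emptyset\ne A\subsetneq V$. No Kolmogorov binomial can then be evaluated. What can be measured is the length $T$ of a *sojourn*, from an entrance into $A$ to the next exit, in the stationary regime.

Normalize the invariant measure $\pi$ so that the *fluxes* $n_{vw}=\pi(v)Q_{v\to w}$, $v\ne w$, satisfy $\sum_{v\notin A,\,w\in A}n_{vw}=1$. The failure of reversibility is measured by
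$$
K=\max_\omega\log\frac{Q^\omega}{Q^{\bar\omega}},\qquad
\sigma=\sum_{e}\sigma_e,\qquad
\sigma_{\overline{vw}}=(n_{vw}-n_{wv})\log\frac{n_{vw}}{n_{wv}},
$$
where $e=\overline{vw}$ runs over the edges, and $K=0$ for a tree. The number $e^K$ is the largest Kolmogorov ratio, and $\sigma$ is the *entropy production per sojourn*. Our aim is to determine what the law of $T$ says about $K$ and $\sigma$ when the graph is unknown.

Two extreme cases are classical. Write $c=\operatorname{Var}T/(\mathbb ET)^2$. If $K=0$, the law of $T$ is a mixture of exponentials, so $c\ge1$; see Keilson (1979) and Tu (2008). If $K$ is unrestricted and $A$ has $N$ states, then $c\ge1/N$ by Aldous and Shepp (1987).

Between these cases, uncertainty relations give lower bounds on $\sigma$; see Barato and Seifert (2015) and Harvey, Lahiri and Ganguli (2023). Skinner and Dunkel (2021) posed the problem of the best bound, given either the first moments or the whole law of $T$. They computed the two-moment bound numerically and applied it to biological data. Aznagulov (2026) obtained a bound from the whole law by comparison, in relative entropy, with a reversible chain.

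Section 2 collects the tools. Section 3 solves the two-moment problem for both $K$ and $\sigma$ and for every $N$. With no restriction on $N$, for $c<1$ and $\delta=(1-c)/(1+c)$, the answer for $\sigma$ is
$$
\inf\sigma=\min_{\sqrt\delta<r<1}\left(4r\operatorname{artanh}r+\frac{4\delta r^2}{r^2-\delta}\right),
$$
and no finite chain attains the infimum.

Section 4 treats the whole law. We prove that $1+\sigma$ controls a Besov norm with two derivatives in $L^1$. In particular the density $f$ of $T$ satisfies
$$
\int_0^\infty t^2|f''(t)|\,dt\le C(1+\sigma),
$$
where $C$ depends neither on the number of states nor on the rates. This Besov norm is the right one, in the following sense. Allow one unit of entropy per sojourn, and ask that a fraction of the sojourns have a prescribed law while the others follow some mixture of exponentials. The largest fraction that finite chains can approach is, up to absolute constants, the reciprocal of the norm of the prescribed law. Section 5 contains a short discussion.

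## 2 Background

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$.

### 2.1 Conformal cycles

The *current* $j_{vw}=n_{vw}-n_{wv}$ belongs to the cycle space of the graph, because $\pi$ is invariant. It therefore has a *conformal decomposition*: there are cycles $\omega$, all of whose arcs carry positive current, and weights $\lambda_\omega>0$, such that
$$
|j_e|=\sum_{\omega\ni e}\lambda_\omega\quad\text{for every edge }e. \tag{1}
$$
For integer vectors this is the Graver property in Pistone and Rogantin (2010, Proposition 7). Their proof applies to real vectors: follow arcs of positive current until a vertex repeats, subtract the largest admissible multiple of the cycle found, and iterate.

On an edge with non-zero current put $r_e=|j_{vw}|/(n_{vw}+n_{wv})\in(0,1)$. The two fluxes on $e$ are $|j_e|(1\pm r_e)/(2r_e)$. The factors $\pi(v)$ cancel around a cycle, so for the cycles in (1) we have
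$$
\log\frac{Q^\omega}{Q^{\bar\omega}}=\sum_{e\in\omega}2\operatorname{artanh}r_e,
\qquad\text{and also}\qquad \sigma_e=2|j_e|\operatorname{artanh}r_e. \tag{2}
$$
We shall share the fluxes of each edge among the cycles in proportion to $\lambda_\omega$. This device was used for other inequalities by Pietzonka, Barato and Seifert (2016) and by Ohga, Ito and Kolchinsky (2023).

### 2.2 Age and residual time

For $x\in A$ let $a_x=\sum_{v\notin A}n_{vx}$ and $b_x=\sum_{v\notin A}n_{xv}$. Both are probability vectors, and $T$ is the exit time from $A$ under the initial law $a$.

Let $L$ be the restriction of $Q$ to $A$, and let $L^*$ be its adjoint for $\langle\phi,\psi\rangle=\sum_{x\in A}\pi(x)\phi(x)\psi(x)$. The corresponding norm is $\|\cdot\|_\pi$. We have $-L1=b/\pi$ and $-L^*1=a/\pi$. Define
$$
u_t=e^{tL}(b/\pi),\qquad g_t=e^{tL^*}(a/\pi).
$$
For each $x$, these are probability densities in $t$, positive for $t>0$. They are the densities of the residual time and of the age of a sojourn which is seen in the state $x$. A sojourn is at $x$ at time $t$ with probability $\pi(x)g_t(x)$, and
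$$
f(s+t)=\langle g_s,u_t\rangle. \tag{3}
$$
Time reversal of the chain exchanges $g$ and $u$, and preserves $f$ and $\sigma$.

Let $h=(-L)^{-1}1$ be the mean residual time, extended by zero outside $A$. Then $\mathbb ET^2=2\langle1,h\rangle=2\langle h,-Lh\rangle$. Hence
$$
\mathbb ET=\sum_{x\in A}a_xh(x),\qquad
\mathbb ET^2=\sum_{\overline{vw}}(n_{vw}+n_{wv})\bigl(h(v)-h(w)\bigr)^2. \tag{4}
$$
The function $h$ is also the main tool of Aldous and Shepp (1987).

### 2.3 The reversible part of a sojourn

Let $\mathbb P$ be the law of the path of a sojourn, and let $\mathbb P^*$ be the same law for the reversed chain. The holding rates are the same under both. A path visiting $x_1,\dots,x_k$ therefore has likelihood ratio
$$
\frac{d\mathbb P}{d\mathbb P^*}=\frac{a_{x_1}}{b_{x_1}}\cdot\frac{b_{x_k}}{a_{x_k}}\prod_{i<k}\frac{n_{x_ix_{i+1}}}{n_{x_{i+1}x_i}}.
$$
Under $\mathbb P$, the first state has law $a$, the last has law $b$, and the mean number of jumps $x\to y$ is $n_{xy}$. By the log-sum inequality,
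$$
D(\mathbb P\,\|\,\mathbb P^*)=\sum_{x\in A}(a_x-b_x)\log\frac{a_x}{b_x}+\sum_{e\subset A}\sigma_e\le\sigma. \tag{5}
$$

Let $\mathcal M$ be the set of probability mixtures of exponential laws. The next observation comes from replacing each flux by a geometric mean, which corresponds to the symmetric parameter $s(v,w)$ of Pistone and Rogantin.

**Proposition 1.** *The law of $T$ dominates $e^{-\sigma/2}\nu$, as a measure, for some $\nu\in\mathcal M$.*

*Proof.* Let $S$ have the diagonal of $L$ and off-diagonal entries $\sqrt{n_{xy}n_{yx}}/\pi(x)$, and put $\phi=\sqrt{ab}/\pi$. Under the measure $\sqrt{d\mathbb P\,d\mathbb P^*}$, the density of $T$ is $f_0(t)=\langle\phi,e^{tS}\phi\rangle$. Since $T$ has density $f$ under both $\mathbb P$ and $\mathbb P^*$, the Cauchy–Schwarz inequality gives $f_0\le f$.

The matrix $S$ is self-adjoint, so $f_0$ is a positive combination of exponentials. Its mass is $\mathbb E\,(d\mathbb P/d\mathbb P^*)^{-1/2}$, which is at least $e^{-\sigma/2}$ by Jensen's inequality and (5). ∎

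### 2.4 A Besov space

Put $\Delta_z\phi=\phi(\cdot+z)-\phi$. The space $B=B^2_{1,1}(\mathbb R)$ has the norm
$$
\|\phi\|_B=\|\phi\|_1+\int_0^\infty\|\Delta_z^4\phi\|_1\,\frac{dz}{z^3}.
$$
Let $\mathcal B_\Omega$ be the space of real $L^1$ functions whose Fourier transform vanishes outside $[-\Omega,\Omega]$. We use three standard facts; see Bergh and Löfström (1976, Ch. 6) and Bennett and Sharpley (1988, Ch. 5).

- **(B1)** $B$ is the real interpolation space $(L^1,W^{4,1})_{1/2,1}$, and it embeds in $W^{2,1}$. In particular, an operator bounded on $L^1$ and on $W^{4,1}$ is bounded on $B$.
- **(B2)** Every real $\phi\in B$ is a sum $\sum_{i\ge0}\phi_i$ with $\phi_i\in\mathcal B_{2^i}$ and $\sum_i4^i\|\phi_i\|_1\lesssim\|\phi\|_B$.
- **(B3)** Bernstein's inequality: $\|\phi'\|_1\le\Omega\|\phi\|_1$ for $\phi\in\mathcal B_\Omega$.

For $f\in L^1(0,\infty)$ we set $f^\sharp(\xi)=e^\xi f(e^\xi)$ and $\|f\|_*=\|f^\sharp\|_B$. If $f$ is the density of $T$, then $f^\sharp$ is the density of $\log T$, so $\|f\|_*$ does not depend on the unit of time. For a law $\mu$, we write $\|\mu\|_*$ for the norm of its density, with the value $\infty$ if there is none.

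## 3 Mean and variance

We measure the regularity of the sojourns by
$$
\delta=\frac{2(\mathbb ET)^2}{\mathbb ET^2}-1=\frac{1-c}{1+c}.
$$
This is $0$ for an exponential time and $1$ for a constant time.

### 3.1 Passages

Take the cycles in (1) which meet both $A$ and its complement. Extract from each of them its *passages* $\gamma=v\,x_1\cdots x_k\,w$, where $v,w\notin A$ and $x_1,\dots,x_k\in A$. A passage inherits the weight $\lambda_\gamma$ of its cycle. Thus $\sum_{\gamma\ni e}\lambda_\gamma\le|j_e|$, with equality on the *boundary edges*, those with exactly one end in $A$.

For a passage $\gamma$, let $r_0$ and $r_1$ be the values of $r_e$ on its first and last edges. Let $R$ be the sum of the values on its $k-1$ inner edges. Put
$$
w_\gamma=\lambda_\gamma\frac{r_0+r_1}{2r_0r_1},\qquad
\delta_\gamma=\frac{r_0r_1R}{r_0+r_1+R}.
$$

**Proposition 2.** *We have $\sum_\gamma w_\gamma\le1$ and $\delta\le\sum_\gamma w_\gamma\delta_\gamma$.*

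*Proof.* Assign to $\gamma$ the entrance flux $\lambda_\gamma(1+r_0)/(2r_0)$ at $x_1$ and the entrance flux $\lambda_\gamma(1-r_1)/(2r_1)$ at $x_k$. Their sum is $w_\gamma$. Assign to each boundary edge $e$ with zero current its own entrance flux $w_e$. These pieces account for all the entrances, so their weights sum to one.

Each piece $i$ contributes an amount $m_i$ to the first sum in (4) and an amount $E_i$ to the second. We have $\mathbb ET=\sum m_i$ and $\mathbb ET^2\ge\sum E_i$. We claim that
$$
2m_i^2\le(1+\delta_i)\,w_iE_i, \tag{6}
$$
where $\delta_i=0$ for an edge with zero current. For such an edge, with end $x\in A$, we have $m_i=w_ih(x)$ and $E_i=2w_ih(x)^2$, so equality holds.

For a passage, we may take $\lambda_\gamma=1$ by homogeneity. Let $d_e$ be the decrease of $h$ along the edge $e$. Then $\sum d_e=0$ and $E_\gamma=\sum d_e^2/r_e$. For any $\theta$ we have $m_\gamma=\sum k_ed_e$, where
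$$
k_0=\theta-\frac{1+r_0}{2r_0},\qquad k_1=\theta+\frac{1-r_1}{2r_1},\qquad k_e=\theta\ \text{ on inner edges}.
$$
Put $Z=r_0+r_1+R$ and choose $\theta=(r_0+r_1)/(2Z)$. Then
$$
\sum r_ek_e^2=\frac14\left(\frac1{r_0}+\frac1{r_1}+r_0+r_1-\frac{(r_0+r_1)^2}{Z}\right)=\frac{w_\gamma}{2}(1+\delta_\gamma).
$$
The Cauchy–Schwarz inequality gives (6), with equality when $d_e=r_ek_e$.

A second application of Cauchy–Schwarz gives $2(\mathbb ET)^2\le\bigl(1+\sum w_\gamma\delta_\gamma\bigr)\mathbb ET^2$. ∎

### 3.2 Rings

A *ring* is a chain whose graph is the cycle $0,1,\dots,N,0$, with $A=\{1,\dots,N\}$.

**Proposition 3.** *Let $N\ge2$, $0<r<1$ and $0<R<N-1$. There is a ring with*
$$
\delta=\frac{r^2R}{2r+R},\qquad
K=4\operatorname{artanh}r+2(N-1)\operatorname{artanh}\frac{R}{N-1},\qquad \sigma=rK.
$$

*Proof.* Put $\rho=R/(N-1)$ and $\theta=r/(2r+R)$. Give the two boundary edges the forward and backward fluxes $(1\pm r)/2$. Give the inner edges the fluxes $r(1\pm\rho)/(2\rho)$. The current is $r$ on every edge, and the entrance flux is one.

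Let $h(0)=0$, and let $h$ decrease in steps of $\rho\theta$ from $h(1)=(1+r)/2-r\theta$ to $h(N)=(1-r)/2+r\theta$. For $x\in A$ define $\pi(x)=\sum_wn_{xw}(h(x)-h(w))$. Explicitly,
$$
\pi(1)=\pi(N)=\frac{1-r^2}{4}+\frac{r\theta(r+\rho)}2,\qquad \pi(x)=r\rho\theta\quad(1<x<N).
$$
These numbers are positive. Take any $\pi(0)>0$ and set $Q_{v\to w}=n_{vw}/\pi(v)$.

Then $\pi$ is invariant and $-Lh=1$, so $h$ is the mean residual time. There is a single passage, and it satisfies $d_e=r_ek_e$. Equality therefore holds in Proposition 2. The values of $K$ and $\sigma$ follow from (2). ∎

**Example 1 (Running example).** Take the triangle with clockwise rates $p$ and counterclockwise rates $q<p$. Up to the unit of time, it is the ring with $N=2$ and $r=R=(p-q)/(p+q)$. Hence $\delta=r^2/3$ and $K=3\log(p/q)=6\operatorname{artanh}\sqrt{3\delta}$.

### 3.3 The exact bounds

For $N\ge2$ put $\alpha_N(R)=(N-1)\operatorname{artanh}\frac R{N-1}$, with the value $\infty$ if $R\ge N-1$. Put $\alpha_\infty(R)=R$. For $0<\delta<\frac{N-1}{N+1}$, or $0<\delta<1$ when $N=\infty$, define
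$$
\Psi_N(r,\delta)=4\operatorname{artanh}r+2\,\alpha_N\!\left(\frac{2\delta r}{r^2-\delta}\right),
$$
$$
K_N(\delta)=\min_{\sqrt\delta<r<1}\Psi_N(r,\delta),\qquad
\Sigma_N(\delta)=\min_{\sqrt\delta<r<1}r\,\Psi_N(r,\delta).
$$
The argument of $\alpha_N$ is the solution $R$ of $\delta=r^2R/(2r+R)$. The minima exist, because $\Psi_N$ is finite on a non-empty open interval of values of $r$ and diverges at its ends. Set $K_N(0)=\Sigma_N(0)=0$.

**Theorem 1 (Mean and variance).** *Let $2\le N<\infty$.*

1. *If $\#A\le N$ and $\delta>0$, then $\delta<\frac{N-1}{N+1}$, and*
$$K\ge K_N(\delta),\qquad\sigma\ge\Sigma_N(\delta).$$
2. *For each $\delta\in(0,\frac{N-1}{N+1})$, each of the two bounds is attained by a ring with $\#A=N$.*
3. *Over all finite chains with a given $\delta\in(0,1)$, the infimum of $K$ is $K_\infty(\delta)$ and the infimum of $\sigma$ is $\Sigma_\infty(\delta)$. Neither is attained.*

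*Proof.*

1. For a passage let $K_\gamma=\sum_{e\in\gamma}2\operatorname{artanh}r_e$. All the terms in (2) are positive, so $K\ge K_\gamma$ and $\sigma\ge\sum\lambda_\gamma K_\gamma$.

   We first make the two ends of the passage equal. Put $r=\sqrt{r_0r_1}$, $\beta=2r/(r_0+r_1)\le1$ and $R'=\beta R$. Then
$$
\delta_\gamma=\frac{r^2R'}{2r+R'}<\frac{N-1}{N+1},\qquad\lambda_\gamma=w_\gamma r\beta.
$$
The function $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at $0$, and there are at most $N-1$ inner edges. Therefore
$$
\beta K_\gamma\ge4\operatorname{artanh}r+2\alpha_N(R').
$$
It follows that
$$
K\ge\max_\gamma K_N(\delta_\gamma),\qquad\sigma\ge\sum_\gamma w_\gamma\Sigma_N(\delta_\gamma). \tag{7}
$$
Both $K_N$ and $\Sigma_N$ are non-decreasing, as one sees by decreasing $R$ with $r$ fixed. By Proposition 2, some $\delta_\gamma$ is at least $\delta$. This proves the bounds on $\delta$ and $K$.

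   For $\sigma$ we need the convexity of $\Sigma_N$. In the variables $p=r^2$ and $q=rR/2$ we have $r^2R/(2r+R)=pq/(p+q)$, which is concave. The cost is
$$
4r\operatorname{artanh}r+2r\alpha_N(R)=\sum_{k\ge0}\frac4{2k+1}\left(p^{k+1}+\Bigl(\frac2{N-1}\Bigr)^{2k}\frac{q^{2k+1}}{p^k}\right), \tag{8}
$$
and every term is convex for $p,q>0$. Now $\Sigma_N(\delta)$ is the minimum of (8) subject to $pq/(p+q)\ge\delta$, so it is convex. The choice $p=q=2\delta$ shows that it is continuous at $0$. Apply Jensen's inequality to (7), with the missing weight placed at $0$, and then use Proposition 2.

2. Apply Proposition 3 at a minimizing value of $r$.

3. For $R>0$, the finite values of $\alpha_N(R)$ decrease strictly to $R$ as $N\to\infty$. Hence $K_N(\delta)>K_\infty(\delta)$ and $K_N(\delta)\to K_\infty(\delta)$. The same holds for $\Sigma_N$. ∎

**Example 2 (Running example, continued).** For $N=2$, put $Z=2r+R$. Then $\delta\le Z^2/27$ by the inequality of the means, and $\Psi_2\ge6\operatorname{artanh}(Z/3)$ by convexity. So $K_2(\delta)=6\operatorname{artanh}\sqrt{3\delta}$, and the triangle of Example 1 is extremal for $K$.

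**Remark 1.**

1. The numerical curves of Skinner and Dunkel (2021) are, in their normalization, $\Sigma_N/2$ and $\Lambda=\Sigma_\infty/2$.

2. Using $\operatorname{artanh}r\ge r$, every chain satisfies
$$\sigma\ge16\,\delta,\qquad K^2\ge108\,\delta.$$
Both constants are optimal as $\delta\to0$: take $R=2r$ for the first and $R=r$ for the second.

3. As $c\to0$,
$$
\Sigma_\infty=\frac2c+4\log\frac1c+O(1). \tag{9}
$$
Indeed, put $\eta=1-\delta$ and $\epsilon=1-r^2<\eta$. The function to be minimized is $2\log(1/\epsilon)+4\delta^2/(\eta-\epsilon)+O(1)$. For the upper bound take $\epsilon=\eta^2$. For the lower bound use $1/(\eta-\epsilon)\ge1/\eta+\epsilon/\eta^2$.

   With $\hat\sigma=\sigma/2$, (9) reads $c=1/\hat\sigma+2\log\hat\sigma/\hat\sigma^2+O(\hat\sigma^{-2})$. Skinner and Dunkel found the coefficient $4$ in place of $2$ within a class of Langevin dynamics, and noted that this class gives an upper bound.

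4. For a q-reversible Markov matrix $P$, apply the theorem to $Q=P-I$. It then holds for the discrete sojourn time, with $\mathbb E[T(T+1)]$ in place of $\mathbb ET^2$ in the definition of $\delta$.

## 4 The whole law

Equation (3) expresses $f$ through an age and a residual time. We show that each of them contributes one derivative.

### 4.1 Square integrability

**Proposition 4.** *Both $\int_0^\infty\|g_t\|_\pi^2\,dt$ and $\int_0^\infty\|u_t\|_\pi^2\,dt$ are at most $\sigma+\log2$.*

*Proof.* For the path $(X_t)$ of a sojourn, let $W=\int_0^Tg_t(X_t)\,dt$. Then $\mathbb EW=\int\|g_t\|_\pi^2\,dt$.

Under $\mathbb P^*$ the generator is $L^*$. Given $X_s=x$, the part of $W$ accumulated after time $s$ has $\mathbb P^*$-mean
$$
\int_0^\infty\bigl(e^{tL^*}g_{s+t}\bigr)(x)\,dt=\int_0^\infty g_{s+2t}(x)\,dt\le\frac12 .
$$
Expand $W^k$ as an integral over ordered times and use the Markov property, as in Khas'minskii's lemma. This gives $\mathbb E^*W^k\le k!\,2^{-k}$, so $\mathbb E^*e^W\le2$.

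The entropy inequality and (5) now give
$$\mathbb EW\le D(\mathbb P\,\|\,\mathbb P^*)+\log\mathbb E^*e^W\le\sigma+\log2 .$$
Time reversal gives the bound for $u$. ∎

### 4.2 Fisher information of the age

Dots denote time derivatives. For $\tau>0$ define
$$
\mathcal I_\tau=\left\langle\int_{2\tau}^{3\tau}\frac{\dot g_s^2}{g_s}\,ds,\ \int_{2\tau}^{3\tau}u_t\,dt\right\rangle,
$$
and define $\mathcal I^*_\tau$ by exchanging $g$ and $u$.

For the ordinary marginals of a chain, Nishiyama and Hasegawa (2025) bound the Fisher information in time by the entropy produced along the transient evolution. The first step below is an estimate of that type. The second step replaces the transient cost, summed over all time scales, by the stationary quantity $\sigma$.

**Proposition 5.** *We have $\int_0^\infty(\mathcal I_\tau+\mathcal I_\tau^*)\,d\tau\lesssim1+\sigma$.*

*Proof.* By time reversal it is enough to treat $\mathcal I_\tau$. Fix a smooth function $\chi$ with values in $[0,1]$, supported in $[3,7]$ and equal to $1$ on $[4,6]$. Fix $\tau$, and for $0<s\le3\tau$ put
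$$
v_s=\int\chi(t/\tau)\,u_{t-s}\,dt .
$$
Then $0<v_s\le1$ and $\dot v=-Lv$. For $x,y\in A$ with $x\neq y$, omitting $s$ from the notation, put
$$
\rho_x=\pi(x)g(x)v(x),\qquad F_{xy}=n_{xy}\,g(x)v(y),\qquad \ell_x=\frac{\dot g(x)}{g(x)},\qquad I=\sum_x\rho_x\ell_x^2 .
$$

*Step 1.* Both $g$ and $\dot g$ solve the equation $\dot\phi=L^*\phi$. Hence
$$
\dot\rho_x=\sum_y(F_{yx}-F_{xy}),\qquad\rho_x\dot\ell_x=\sum_yF_{yx}(\ell_y-\ell_x),
$$
and therefore
$$
\dot I=-\sum_{\overline{xy}\subset A}(F_{xy}+F_{yx})(\ell_x-\ell_y)^2\le0 .
$$
For $s\in[2\tau,3\tau]$ we have $v_s\ge\int_{2\tau}^{3\tau}u_t\,dt$. It follows that
$$
\mathcal I_\tau\le\tau I(2\tau). \tag{10}
$$

Let $Y=\sum_x\dot\rho_x\ell_x=I+\langle\dot g,\dot v\rangle$. By (3),
$$
\langle\dot g,\dot v\rangle=-\int\chi(t/\tau)f''(t)\,dt=-\tau^{-2}\,\mathbb E\chi''(T/\tau).
$$
This does not depend on $s$, so $\dot Y=\dot I$. We also have $Y=\sum_{\overline{xy}\subset A}(F_{xy}-F_{yx})(\ell_y-\ell_x)$. The Cauchy–Schwarz inequality gives
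$$
Y^2\le-\Gamma\,\dot Y,\qquad\text{where }\ \Gamma=\sum_{\overline{xy}\subset A}\frac{(F_{xy}-F_{yx})^2}{F_{xy}+F_{yx}} .
$$

Suppose $Y(2\tau)>0$. Then $Y>0$ on $[\tau,2\tau]$, and there $1\le\Gamma\,\frac d{ds}(1/Y)$. Taking square roots, integrating, and using Cauchy–Schwarz again, we get $\tau^2\le Y(2\tau)^{-1}\int_\tau^{2\tau}\Gamma\,ds$. So, whatever the sign of $Y(2\tau)$,
$$
\tau^2I(2\tau)\le\mathbb E|\chi''(T/\tau)|+\int_\tau^{2\tau}\Gamma\,ds. \tag{11}
$$

*Step 2.* Put $\psi_x=\log\bigl(\tau g(x)/v(x)\bigr)$. Orient an edge $e=\overline{xy}\subset A$ so that $z=\log(n_{xy}/n_{yx})\ge0$. Write $F_\pm=F_{xy}\pm F_{yx}$. The logarithmic mean is at most the arithmetic mean, so
$$
\frac{2F_-^2}{F_+}\le F_-\log\frac{F_{xy}}{F_{yx}}=F_-(\psi_x-\psi_y)+F_-z .
$$
Note that $\sigma_e=n_{xy}(1-e^{-z})z\ge\frac12n_{xy}\,z\min(z,1)$. If $z\ge1$, then
$$F_-z\le n_{xy}\,g(x)\,z\le2\sigma_e\,g(x).$$
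If $z\le1$, then
$$
F_-z\le\frac{F_-^2}{F_+}+\frac{F_+z^2}4\le\frac{F_-^2}{F_+}+\frac{\sigma_e}2\bigl(g(x)+g(y)\bigr).
$$
Summing over the edges, we obtain
$$
\Gamma\le-\sum_x\dot\rho_x\psi_x+2\sum_{e=\overline{xy}\subset A}\sigma_e\bigl(g(x)+g(y)\bigr). \tag{12}
$$

Let $H=\sum_x\rho_x\psi_x$. By (3),
$$
-\sum_x\dot\rho_x\psi_x=-\dot H+\langle\dot g,v\rangle-\langle g,\dot v\rangle=-\dot H-\frac2\tau\,\mathbb E\chi'(T/\tau).
$$
The inequalities $\pm\psi\le e^{\pm\psi}$, together with $v_{2\tau}\le\int_\tau^{5\tau}u_t\,dt$, give
$$
H(\tau)\le\tau\|g_\tau\|_\pi^2,\qquad
-H(2\tau)\le\frac{\|v_{2\tau}\|_\pi^2}\tau\le4\int_\tau^{5\tau}\|u_t\|_\pi^2\,dt .
$$

Combining these estimates with (10)–(12) yields
$$
\begin{aligned}
\tau\mathcal I_\tau\le{}&\mathbb E|\chi''(T/\tau)|+2\,\mathbb E|\chi'(T/\tau)|+\tau\|g_\tau\|_\pi^2+4\int_\tau^{5\tau}\|u_t\|_\pi^2\,dt\\
&+2\sum_{e=\overline{xy}\subset A}\sigma_e\int_\tau^{2\tau}\bigl(g_s(x)+g_s(y)\bigr)\,ds .
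\end{aligned}
$$
Integrate against $d\tau/\tau$. The first two terms give absolute constants. The next two are controlled by Proposition 4. The last gives at most $4\sigma\log2$, because each $s\mapsto g_s(x)$ is a probability density. ∎

### 4.3 Two derivatives

A convolution of two densities with finite Fisher information has an integrable second derivative; see Bobkov, Chistyakov and Götze (2014). We need the following refinement.

**Proposition 6.** *For real $\phi,\psi\in H^1(\mathbb R)$,*
$$
\|\phi^2*\psi^2\|_B\lesssim\|\phi\|_{H^1}^2\|\psi\|_2^2+\|\phi\|_2^2\|\psi\|_{H^1}^2 .
$$

*Proof.* We have the two identities
$$
\Delta_z^2(\phi^2)=2\phi(\cdot+z)\,\Delta_z^2\phi+(\Delta_z\phi)^2+(\Delta_z\phi)^2(\cdot+z),
\qquad
\|\Delta_z\phi\|_2^2=-\int\phi(\cdot+z)\,\Delta_z^2\phi .
$$
They imply $\|\Delta_z^2(\phi^2)\|_1\le4\|\phi\|_2\|\Delta_z^2\phi\|_2$. By Plancherel's theorem, $\int_0^\infty\|\Delta_z^2\phi\|_2^2\,z^{-3}dz$ is a constant multiple of $\|\phi'\|_2^2$.

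Since $\Delta_z^4(\phi^2*\psi^2)=\Delta_z^2(\phi^2)*\Delta_z^2(\psi^2)$, the Cauchy–Schwarz inequality gives
$$
\int_0^\infty\|\Delta_z^4(\phi^2*\psi^2)\|_1\,\frac{dz}{z^3}\lesssim\|\phi\|_2\|\phi'\|_2\|\psi\|_2\|\psi'\|_2
\le\|\phi'\|_2^2\|\psi\|_2^2+\|\phi\|_2^2\|\psi'\|_2^2 .
$$
Finally, $\|\phi^2*\psi^2\|_1=\|\phi\|_2^2\|\psi\|_2^2$. ∎

**Theorem 2 (Regularity of sojourn laws).** *For every finite irreducible q-reversible chain and every set $A$,*
$$
\|f\|_*\lesssim1+\sigma .
$$
*In particular, $\int_0^\infty t^2|f''(t)|\,dt\lesssim1+\sigma$.*

*Proof.* Fix a non-zero smooth function $\zeta$ supported in $[2,3]$. Put $k=\zeta^2*\zeta^2$, which is supported in $[4,6]$. For $\tau>0$ and $x\in A$ define
$$
\phi_x(s)=\zeta(s)\sqrt{g_{\tau s}(x)},\qquad\psi_x(t)=\zeta(t)\sqrt{u_{\tau t}(x)},\qquad f_\tau(t)=\tau\,k(t)f(\tau t),
$$
all extended by zero to $\mathbb R$. By (3),
$$f_\tau=\tau\sum_x\pi(x)\,\phi_x^2*\psi_x^2 .$$

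A change of variable gives
$$
\|\phi_x\|_2^2\lesssim\frac1\tau\int_{2\tau}^{3\tau}g_s(x)\,ds,\qquad
\|\phi_x'\|_2^2\lesssim\frac1\tau\int_{2\tau}^{3\tau}g_s(x)\,ds+\tau\int_{2\tau}^{3\tau}\frac{\dot g_s(x)^2}{g_s(x)}\,ds,
$$
and the same holds for $\psi_x$ with $u$ in place of $g$. Proposition 6 and (3) then give
$$
\|f_\tau\|_B\lesssim\mathbb P(4\tau\le T\le6\tau)+\tau(\mathcal I_\tau+\mathcal I_\tau^*).
$$
By Proposition 5,
$$\int_0^\infty\|f_\tau\|_B\,\frac{d\tau}\tau\lesssim1+\sigma .$$

It remains to pass to logarithmic time. With $\chi$ as in Proposition 5, the operator $\phi\mapsto(\chi\phi)^\sharp$ is bounded on $L^1$ and on $W^{4,1}$. Since $\chi f_\tau=f_\tau$, (B1) gives $\|f_\tau^\sharp\|_B\lesssim\|f_\tau\|_B$. Moreover $f_\tau^\sharp(\xi)=k(e^\xi)f^\sharp(\xi+\log\tau)$, so
$$
f^\sharp(\xi)\int_0^\infty k(t)\,\frac{dt}t=\int_0^\infty f_\tau^\sharp(\xi-\log\tau)\,\frac{d\tau}\tau .
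$$
Minkowski's inequality proves the first claim. The second follows from the embedding $B\subset W^{2,1}$. ∎

**Example 3.** Let $f$ be proportional to $e^{-t}+\epsilon e^{-2t}\cos\Omega t$, with $0<\epsilon<1$ and $\Omega\ge1$. Every chain with this sojourn density has $1+\sigma\gtrsim\epsilon\Omega^2$.

Take $\epsilon=\Omega^{-3/2}$ and let $\Omega\to\infty$. The density converges to $e^{-t}$ in relative entropy, and its moments and Fisher information converge to those of $e^{-t}$. The entropy production needed to realize it nevertheless tends to infinity.

### 4.4 Synthesis from rings

A change of the unit of time translates $f^\sharp$ and leaves $\sigma$ unchanged. Convolving $f^\sharp$ with a function therefore produces a signed mixture of rescaled copies of the same chain.

**Proposition 7.** *Let $f$ be a real function on $(0,\infty)$ with $\|f\|_*<\infty$.*

1. *The function $f$ is a signed mixture of Erlang densities, with a mixing measure $m$ satisfying $\int k\,d|m|\lesssim\|f\|_*$. Here $k$ is the order of the Erlang law.*
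2. *We can write $f=f_1+f_0$, where $f_1$ is a positive mixture of sojourn densities of rings and $f_0$ is a signed mixture of exponential densities. The mixing measures $m_1\ge0$ and $m_0$ satisfy*
$$\int(1+\sigma)\,dm_1+\int d|m_0|\lesssim\|f\|_* .$$

*Proof.* We begin with a deconvolution. Let $S>0$ be a random variable, and let $\gamma$ be the law of $\log S$. Suppose that
$$
\mathbb E\min(2,\Omega|\log S|)\le\tfrac12. \tag{13}
$$
By (B3), $\|\gamma*\phi-\phi\|_1\le\frac12\|\phi\|_1$ on $\mathcal B_\Omega$. The Neumann series then shows that each $\phi\in\mathcal B_\Omega$ has the form
$$
\phi=\gamma*\psi,\qquad\psi\in\mathcal B_\Omega,\quad\|\psi\|_1\le2\|\phi\|_1. \tag{14}
$$

A standard exponential variable satisfies (13) for $\Omega\le\Omega_0$, where $\Omega_0<1$ is an absolute constant. For $\Omega\ge2$, condition (13) holds whenever $\mathbb ES=1$ and $\operatorname{Var}S\le(4\Omega)^{-2}$, because $\min(1,|\log t|)\le2|t-1|$.

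For every $\Omega>\Omega_0$ we thus have two choices of $S$. One is an Erlang variable of order $\lesssim\Omega^2$. The other, by Theorem 1 and (9), is the sojourn time of a ring with $1+\sigma\lesssim\Omega^2$.

1. Decompose $f^\sharp$ by (B2), and apply (14) with an Erlang variable to each term.

2. We need a majorant of lower frequency. Choose a real Schwartz function $\kappa$ whose Fourier transform is $1$ on $[-1,1]$. Choose $\kappa_+\in\mathcal B_1$ such that, for some constant $C$,
$$|\kappa(\xi)|\le\frac C{1+\xi^2}\le\kappa_+(\xi).$$
A large multiple of the convolution of the Fejér and Cauchy kernels will do. Put $\vartheta=4\|\kappa_+\|_1\ge4$.

   Every $\psi\in\mathcal B_\Omega$ equals $\psi*\Omega\kappa(\Omega\,\cdot)$. Hence the function $M=|\psi|*\Omega\kappa_+(\Omega\cdot/\vartheta)$ satisfies
$$
M\ge|\psi|,\qquad M\in\mathcal B_{\Omega/\vartheta},\qquad\|M\|_1=\tfrac14\vartheta^2\|\psi\|_1 .
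$$

   Now let $\phi\in\mathcal B_\Omega$ with $\Omega>\Omega_0$. Apply (14) with a ring, and write
$$
\phi=\gamma*(\psi+M)+\tilde\phi,\qquad\tilde\phi=-\gamma*M .
$$
The first term is a positive mixture of rings. Its cost $\int(1+\sigma)\,dm_1$ is $\lesssim\Omega^2\|\phi\|_1$. The remainder $\tilde\phi$ lies in $\mathcal B_{\Omega/\vartheta}$ and satisfies
$$
(\Omega/\vartheta)^2\|\tilde\phi\|_1\le\tfrac12\,\Omega^2\|\phi\|_1 .
$$

   Repeat this step until the frequency bound falls in $(\Omega_0/\vartheta,\Omega_0]$. The successive costs are bounded by a geometric series. The last remainder has $L^1$ norm $\lesssim\Omega^2\|\phi\|_1$, and (14) writes it as a signed mixture of exponentials.

   Apply this procedure to each term of the decomposition (B2) of $f^\sharp$, and add the results. ∎

### 4.5 Laws of finite entropy production

**Definition 1.** Let $\mu$ be a probability law on $(0,\infty)$. Its *least entropy production* $\sigma_*(\mu)$ is the infimum of $\liminf\sigma$ over all sequences of finite chains whose sojourn laws converge weakly to $\mu$. Its *yield* is
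$$
\varepsilon(\mu)=\sup\bigl\{\varepsilon\in[0,1]:\ \sigma_*\bigl(\varepsilon\mu+(1-\varepsilon)\nu\bigr)\le1\ \text{ for some }\nu\in\mathcal M\bigr\}.
$$

**Theorem 3 (The whole law).** *There is an absolute constant $C$ such that the following hold for every probability law $\mu$ on $(0,\infty)$.*

1. *We have $\|\mu\|_*\le C(1+\sigma_*(\mu))$.*
2. *If $\sigma_*(\mu)<\infty$, then $\mu$ dominates $e^{-\sigma_*(\mu)/2}\nu$ for some $\nu\in\mathcal M$. Moreover $\mu$ is a signed mixture of Erlang laws with $\int k\,d|m|\le C(1+\sigma_*(\mu))$.*
3. *We have*
$$\frac1{C\,\|\mu\|_*}\le\varepsilon(\mu)\le\frac C{\|\mu\|_*}.$$
*In particular, the yield is positive if and only if $\log T$, for $T$ of law $\mu$, has a density in $B^2_{1,1}$.*

*Proof.*

1. Suppose that sojourn laws converge to $\mu$ with $\sigma$ bounded. By Theorem 2 the densities of the logarithms are bounded in $B$, hence in $L^\infty$, so $\mu$ has a density. For each $z$, the quantity $\|\Delta_z^4f^\sharp\|_1$ is lower semicontinuous under weak convergence. Fatou's lemma gives the bound.

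2. Take a sequence along which $\sigma\to\sigma_*(\mu)$. The laws $\nu$ supplied by Proposition 1 are tight on $(0,\infty)$, being dominated by a fixed multiple of a convergent sequence. A limit point has a completely monotone survival function, so it belongs to $\mathcal M$ by Bernstein's theorem. The domination passes to the limit. The Erlang expansion follows from item 1 and Proposition 7.1.

3. The norm $\|\cdot\|_*$ is bounded on $\mathcal M$, by scale invariance and Minkowski's inequality. If $\sigma_*(\varepsilon\mu+(1-\varepsilon)\nu)\le1$, then item 1 and the triangle inequality give $\varepsilon\|\mu\|_*\lesssim1$. This is the upper bound.

   For the lower bound, we first note that mixtures of rings can be realized. Given finitely many rings and probability weights, multiply the fluxes and masses of each ring by its weight, and identify all the states $0$. The sojourn law of the resulting chain is the mixture, and its $\sigma$ is the weighted mean. Exponential laws can be included as single states attached to $0$, with $\sigma=0$. By discretization, any probability mixture of these laws has $\sigma_*$ at most the mean of $\sigma$.

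   Now apply Proposition 7.2 to $\mu$, and move the negative exponential terms to the side of $\mu$. This writes $\mu$ plus a positive combination of exponential laws as a positive mixture of rings and exponentials. Its mixing measure satisfies $\int(1+\sigma)\,dm\le C\|\mu\|_*$.

   Add an exponential law to both sides, with the weight needed to bring the total mass to $C\|\mu\|_*$, and divide by this mass. We obtain a law $\varepsilon\mu+(1-\varepsilon)\nu$ with $\varepsilon=1/(C\|\mu\|_*)$ and $\sigma_*\le1$. ∎

## 5 Discussion

Pistone and Rogantin use conformal decompositions to describe the variety on which the Kolmogorov binomials vanish. Theorem 1 uses the same decompositions away from that variety. Conformality makes every term in (2) positive, so the Kolmogorov ratio of a whole cycle controls each of its passages through $A$. This is why a problem over all graphs is solved by one cycle and reduces to a minimization in one variable.

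Theorem 3 extends the classical representation by exponentials to non-reversible chains. Uniformization writes any sojourn law as a positive mixture of Erlang laws, but the mean order is at least the mean number of jumps, which is unbounded even for reversible chains. If signed weights are allowed, the number of jumps can be replaced by a constant times $1+\sigma$.

The dilution in Theorem 3.3 cannot simply be omitted. A smooth law with compact support in $(0,\infty)$ has finite norm, yet it has $\sigma_*=\infty$ by Theorem 3.2. We have not determined $\sigma_*(\mu)$ for a general undiluted law, and the constants in Section 4 are not optimized.

Aznagulov (2026) asks whether the least dissipative realization of an exactly prescribed process has finitely many states. Theorem 1 gives a negative answer to the corresponding question for the first two moments of the sojourn time, whenever $c<1$. It does not settle the question for a prescribed law.
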